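# A Short Proof of the Continuum Limit of Lipschitz Learning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz learning extends labels from some vertices of a weighted graph to all others by minimizing the largest weighted difference along an edge. Roith and Bungert showed that on increasingly dense geometric graphs these energies Γ-converge in $L^\infty$ to a multiple of the supremum norm of the gradient, and that minimizers converge along subsequences. Their proof passes through an auxiliary Γ-convergence theorem for non-local functionals.

We give a direct and elementary proof of both results under the same assumptions. One inequality, obtained by cutting a curve into equal arcs, yields both the liminf inequality with its sharp constant and compactness. The limsup inequality follows because the graph energy is a seminorm. We use no non-local functional, no weak compactness, no transport of measures, and no modification of the kernel.

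**Keywords.** Lipschitz learning, geometric graphs, continuum limit, Gamma-convergence, compactness

**AMS Subject Classification.** 49J45, 35R02, 68T05

## 1 Introduction

In semi-supervised learning one knows labels $g:\mathcal O\to\mathbb R$ on part of a finite data set $V$ and wants to predict them on the rest. Graph-based methods encode the similarity of data points by weights $\omega(x,y)\ge0$ and select an extension of $g$ that varies little along heavy edges. If the variation is measured by a sum of $p$-th powers with $p$ below the dimension of the data, a fixed number of labels loses its influence as the data set grows [6, 12]. This motivates the case $p=\infty$, known as *Lipschitz learning* [8]:
$$
\min_{\mathbf u:V\to\mathbb R}\ \max_{x,y\in V}\ \omega(x,y)\,|\mathbf u(x)-\mathbf u(y)|\qquad\text{subject to }\mathbf u=g\text{ on }\mathcal O .
$$
Roith and Bungert [11] identified the continuum limit of this problem. The purpose of this note is to give a short, self-contained proof of their two main theorems.

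### 1.1 Assumptions and Main Result

We adopt the setting of [11]. The assumptions of this subsection hold throughout.

**Domain.** Let $\Omega\subset\mathbb R^d$ be a bounded domain, that is, a bounded, open and connected set. The geodesic distance $d_\Omega(x,y)$ is the infimum of the lengths of curves in $\Omega$ from $x$ to $y$. It is finite and at least $|x-y|$. We assume
$$
\kappa(\delta):=\sup\Big\{\frac{d_\Omega(x,y)}{|x-y|}\ :\ x,y\in\Omega,\ 0<|x-y|<\delta\Big\}\longrightarrow1\qquad\text{as }\delta\downarrow0. \tag{1}
$$

**Kernel.** The function $\eta:[0,\infty)\to[0,\infty)$ is

- (K1) positive and continuous at $0$,
- (K2) non-increasing,
- (K3) supported in $[0,R]$ for some $R>0$.

We set $\sigma_\eta:=\sup_{t>0}t\,\eta(t)\in(0,\infty)$. This equals the essential supremum used in [11], since $\tau\eta(\tau)\ge\tau\eta(t)$ for all $\tau<t$.

**Graphs and labels.** Let $\mathcal O_n\subset\Omega_n\subset\overline\Omega$ be finite sets, let $\mathcal O\subset\overline\Omega$ be closed and non-empty, and let $g:\overline\Omega\to\mathbb R$ be Lipschitz. With $d_H$ the Hausdorff distance, the length scales $s_n>0$ satisfy
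$$
s_n\to0,\qquad r_n:=\sup_{x\in\Omega}\min_{y\in\Omega_n}|x-y|=o(s_n),\qquad \rho_n:=d_H(\mathcal O_n,\mathcal O)=o(s_n). \tag{2}
$$

**Functionals.** The energy of a graph function $\mathbf u:\Omega_n\to\mathbb R$ is
$$
E_n(\mathbf u):=\frac1{s_n}\max_{x,y\in\Omega_n}\eta\Big(\frac{|x-y|}{s_n}\Big)\,|\mathbf u(x)-\mathbf u(y)| .
$$
Let $p_n:\Omega\to\Omega_n$ send each point to a closest vertex. For $u\in L^\infty(\Omega)$ we define
$$
E_{n,\mathrm{cons}}(u):=\begin{cases}E_n(\mathbf u)&\text{if }u=\mathbf u\circ p_n\text{ a.e., with }\mathbf u=g\text{ on }\mathcal O_n,\\ \infty&\text{otherwise,}\end{cases}
$$
$$
\mathcal E_{\mathrm{cons}}(u):=\begin{cases}\|\nabla u\|_{L^\infty}&\text{if }u\in W^{1,\infty}(\Omega)\text{ and }u=g\text{ on }\mathcal O,\\ \infty&\text{otherwise.}\end{cases}
$$
The values of $u\in W^{1,\infty}(\Omega)$ on $\mathcal O$ are those of its continuous representative on $\overline\Omega$, see Lemma 2.2.

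**Main results.** We prove the following two theorems of [11, Sec. 1.1].

**Theorem 1.1 (Discrete to continuum Γ-convergence).** *Under* (1), (2) *and* (K1)–(K3), *the functionals $E_{n,\mathrm{cons}}$ Γ-converge to $\sigma_\eta\,\mathcal E_{\mathrm{cons}}$ in $L^\infty(\Omega)$.*

**Theorem 1.2 (Convergence of minimizers).** *Under the same assumptions, let $u_n\in L^\infty(\Omega)$ satisfy $E_{n,\mathrm{cons}}(u_n)-\inf E_{n,\mathrm{cons}}\to0$. Then $(u_n)$ is relatively compact in $L^\infty(\Omega)$, each of its cluster points minimizes $\mathcal E_{\mathrm{cons}}$, and*
$$
\lim_{n\to\infty}E_{n,\mathrm{cons}}(u_n)=\min_{u\in L^\infty(\Omega)}\sigma_\eta\,\mathcal E_{\mathrm{cons}}(u).
$$

### 1.2 Related Work

The only earlier proof of these theorems that we know of is the one in [11]; see also the thesis [10]. It follows the scheme of García Trillos and Slepčev [7]. The graph energy is rewritten as an essential supremum by a transformation rule for equivalent measures. After truncating the kernel and changing the length scale, it is bounded below by a non-local functional. The limit of that functional is then identified by weak-$*$ compactness of difference quotients. Compactness needs a separate series of five lemmas.

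Our main tool, replacing a curve by a chain of nearby vertices, is not new. Bernstein, de Silva, Langford and Tenenbaum [1] used it to compare graph distances with geodesic ones, and the subdivision in our Lemma 3.1 is the one in Le Gruyer's proof of [9, Lem. 6.1]. Such chains also occur in [11, Sec. 4], but only for compactness and without tracking the constant.

The closest later work is by Bungert, Calder and Roith [4], who extend Calder's continuum limit [5] for the graph infinity Laplacian and obtain rates. They prove a quantitative comparison of weighted graph distances with geodesic distances [4, Sec. 5.2], assuming that the supremum defining $\sigma_\eta$ is attained. The convergence theorems of [4, 5, 9] concern absolute minimizers rather than Γ-limits or arbitrary almost minimizers.

Our simplification consists of three observations.

1. If the step length of the chain is left as a free parameter $t$ and optimized only after $n\to\infty$, the estimate needed for compactness already contains the sharp liminf inequality. This removes the whole non-local theory of [11]. It also needs neither a graph metric nor a maximizer of $t\eta(t)$.
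2. The constraint passes to the limit by uniform convergence and continuity, without a further energy estimate.
3. The recovery sequence of [11] differs from a plain restriction by $o(s_n)$. The triangle inequality for $E_n$ therefore replaces the case analysis over labeled and unlabeled endpoints.

None of the results discussed in this subsection is used below.

### 1.3 Outline

Section 2 recalls standard facts. Section 3 contains the chain estimate and the proof of Theorem 1.1. Section 4 derives compactness from the same estimate and proves Theorem 1.2.

## 2 Mathematical Background

### 2.1 Γ-Convergence

We need only the definition; see [2] for the general theory.

**Definition 2.1.** Functionals $F_n:X\to[0,\infty]$ on a metric space *Γ-converge* to $F$ if the following hold for each $u\in X$.

- *Liminf inequality:* $F(u)\le\liminf_nF_n(u_n)$ for every sequence $u_n\to u$.
- *Limsup inequality:* $\limsup_nF_n(u_n)\le F(u)$ for some sequence $u_n\to u$, called a recovery sequence.

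### 2.2 The Closest Point Projection

By definition, $|p_n(x)-x|\le r_n$ for all $x\in\Omega$. Since $\Omega_n$ is finite,
$$
\text{every }z\in\Omega_n\text{ is the center of an open ball }B\text{ with }p_n=z\text{ on }B\cap\Omega. \tag{3}
$$
The open set $B\cap\Omega$ has $z$ in its closure, also when $z\in\partial\Omega$. In particular, the class of $\mathbf u\circ p_n$ in $L^\infty(\Omega)$ determines $\mathbf u$. For such a class we always use the everywhere defined representative $\mathbf u\circ p_n$.

### 2.3 Functions with Bounded Gradient

We use the textbook fact that a function on an open ball has a weak gradient with $|\nabla u|\le L$ a.e. if and only if it agrees a.e. with an $L$-Lipschitz function (cf. [3, Sec. 9.1]). For "only if", the mollifications of $u$ are $L$-Lipschitz on smaller balls and converge to $u$ a.e. For "if", integration by parts along lines shows that the weak derivative in each unit direction exists and is bounded by $L$, and one takes a countable dense set of directions.

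**Lemma 2.2.** *Let $u\in L^\infty(\Omega)$ and $0\le L<\infty$.*

*(i) If $|u(x)-u(y)|\le L\,d_\Omega(x,y)$ for all $x,y$ outside a null set, then $u\in W^{1,\infty}(\Omega)$ and $\|\nabla u\|_{L^\infty}\le L$.*

*(ii) If $u\in W^{1,\infty}(\Omega)$ and $\|\nabla u\|_{L^\infty}\le L$, then $u$ has a representative in $C(\overline\Omega)$. Whenever $\kappa(\delta)<\infty$, it satisfies*
$$
|u(x)-u(y)|\le\kappa(\delta)\,L\,|x-y|\qquad\text{for all }x,y\in\overline\Omega\text{ with }|x-y|<\delta. \tag{4}
$$

*Proof.* On a ball contained in $\Omega$ the geodesic distance is Euclidean, which gives (i).

In (ii), the Lipschitz representatives on such balls agree on overlaps and so define a representative on $\Omega$. In a sufficiently fine partition of a curve in $\Omega$, consecutive points lie in a common ball in $\Omega$. Summing gives $|u(x)-u(y)|\le L\,d_\Omega(x,y)$, hence (4) for $x,y\in\Omega$. By (1), $u$ is uniformly continuous, so both $u$ and (4) extend to $\overline\Omega$. ∎

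## 3 Γ-Convergence of Lipschitz Functionals

### 3.1 The Chain Estimate

The next lemma says that a graph function of bounded energy is Lipschitz up to an additive error of order $s_n$.

**Lemma 3.1 (Chain estimate).** *Let $t>0$ and let $n$ be so large that $h:=ts_n-2r_n>0$. For $\mathbf u:\Omega_n\to\mathbb R$ and $u=\mathbf u\circ p_n$ we have*
$$
\eta(t)\,|u(x)-u(y)|\le E_n(\mathbf u)\Big(\frac{d_\Omega(x,y)}{t-2r_n/s_n}+s_n\Big)\qquad\text{for all }x,y\in\Omega. \tag{5}
$$

*Proof.* Let $k:=\lfloor d_\Omega(x,y)/h\rfloor+1$. Since $kh>d_\Omega(x,y)$, some curve in $\Omega$ from $x$ to $y$ has length less than $kh$. Cut it into $k$ arcs of equal length, with endpoints $x=x_0,x_1,\dots,x_k=y$. Then
$$
|p_n(x_i)-p_n(x_{i-1})|\le h+2r_n=ts_n .
$$
By (K2) and the definition of $E_n$, this implies $\eta(t)\,|u(x_i)-u(x_{i-1})|\le s_nE_n(\mathbf u)$. Sum over $i$ and use $k\le d_\Omega(x,y)/h+1$. ∎

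### 3.2 Discrete to Continuum Convergence

**Lemma 3.2 (liminf inequality).** *If $u_n\to u$ in $L^\infty(\Omega)$, then*
$$
\sigma_\eta\,\mathcal E_{\mathrm{cons}}(u)\le M:=\liminf_{n\to\infty}E_{n,\mathrm{cons}}(u_n).
$$

*Proof.* We may assume $M<\infty$ and pass to a subsequence along which the energies are finite and tend to $M$. Outside a null set $N$ we have $u_n\to u$ pointwise. Apply (5) to $u_n$ and let $n\to\infty$ with $t$ fixed. By (2),
$$
t\,\eta(t)\,|u(x)-u(y)|\le M\,d_\Omega(x,y)\qquad\text{for all }t>0\text{ and }x,y\in\Omega\setminus N .
$$
Take the supremum over $t$. Lemma 2.2 then shows that $u\in W^{1,\infty}(\Omega)$, that $\sigma_\eta\|\nabla u\|_{L^\infty}\le M$, and that we may take $u\in C(\overline\Omega)$.

It remains to check the constraint. Given $z\in\mathcal O$, choose $z_n\in\mathcal O_n$ with $z_n\to z$. By (3), $u_n$ equals $g(z_n)$ at all points of $\Omega$ near $z_n$. Since $u$ is continuous,
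$$
|u(z_n)-g(z_n)|\le\|u-u_n\|_{L^\infty}\to0 .
$$
Hence $u(z)=g(z)$. ∎

**Lemma 3.3 (limsup inequality).** *For every $u\in L^\infty(\Omega)$ there is a sequence $u_n\to u$ in $L^\infty(\Omega)$ with*
$$
\limsup_{n\to\infty}E_{n,\mathrm{cons}}(u_n)\le\sigma_\eta\,\mathcal E_{\mathrm{cons}}(u).
$$

*Proof.* We may assume $L:=\mathcal E_{\mathrm{cons}}(u)<\infty$, since otherwise $u_n=u$ works. Put $\delta_n:=(R+1)s_n$ and $\kappa_n:=\kappa(\delta_n)$, so that $\kappa_n\to1$. For large $n$ we have $\kappa_n<\infty$ and $r_n,\rho_n<\delta_n$, and we use (4) with $\delta=\delta_n$.

By (K3), only pairs with $|x-y|<\delta_n$ contribute to $E_n$. Thus
$$
E_n(u|_{\Omega_n})\le\kappa_nL\max_{x,y\in\Omega_n}\eta\Big(\frac{|x-y|}{s_n}\Big)\frac{|x-y|}{s_n}\le\kappa_n\sigma_\eta L. \tag{6}
$$
To enforce the labels, let $\mathbf w_n:=g-u$ on $\mathcal O_n$ and $\mathbf w_n:=0$ on $\Omega_n\setminus\mathcal O_n$. Each point of $\mathcal O_n$ lies within $\rho_n$ of a point of $\mathcal O$, where $g-u$ vanishes. Hence
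$$
\max|\mathbf w_n|\le(\operatorname{Lip}(g)+\kappa_nL)\,\rho_n=o(s_n).
$$
The graph function $u|_{\Omega_n}+\mathbf w_n$ equals $g$ on $\mathcal O_n$, and $E_n$ is a seminorm. So $u_n:=(u|_{\Omega_n}+\mathbf w_n)\circ p_n$ satisfies
$$
E_{n,\mathrm{cons}}(u_n)\le E_n(u|_{\Omega_n})+E_n(\mathbf w_n)\le\kappa_n\sigma_\eta L+\frac{2\eta(0)}{s_n}\max|\mathbf w_n|\longrightarrow\sigma_\eta L .
$$
Finally, $\|u_n-u\|_{L^\infty}\le\kappa_nLr_n+\max|\mathbf w_n|\to0$. ∎

Lemmas 3.2 and 3.3 prove Theorem 1.1.

## 4 Compactness

The chain estimate can take the place of equicontinuity in the usual proof of the Arzelà–Ascoli theorem. As in [11, Sec. 4], we approximate by step functions on a fixed partition.

**Lemma 4.1.** *If $\limsup_nE_{n,\mathrm{cons}}(u_n)<\infty$, then $(u_n)$ is relatively compact in $L^\infty(\Omega)$.*

*Proof.* By (K1) we can fix $t>0$ with $\eta(t)>0$. After discarding finitely many terms, all energies are finite, all $\mathcal O_n$ are non-empty, and (5) gives a constant $C$ independent of $n$ with
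$$
|u_n(x)-u_n(y)|\le C\,\big(d_\Omega(x,y)+s_n\big)\qquad\text{for all }x,y\in\Omega. \tag{7}
$$

Let $\varepsilon>0$ be so small that $\kappa(\varepsilon)\le2$. Partition $\Omega$ into non-empty Borel sets $V_1,\dots,V_m$ of Euclidean diameter less than $\varepsilon$, and pick $x_i\in V_i$. Then $d_\Omega(x,x_i)\le2\varepsilon$ for $x\in V_i$. In particular, $d_\Omega$ is bounded by $4\varepsilon+\max_{i,j}d_\Omega(x_i,x_j)<\infty$. By (3), each $u_n$ takes a value of the bounded function $g$ somewhere in $\Omega$. So (7) gives $\sup_n\sup_\Omega|u_n|<\infty$.

The functions $v_n:=\sum_{i=1}^mu_n(x_i)\mathbf 1_{V_i}$ therefore form a bounded subset of a finite-dimensional space, which finitely many balls of radius $\varepsilon$ cover. By (7), $\|u_n-v_n\|_{L^\infty}\le3C\varepsilon$ whenever $s_n\le\varepsilon$, hence for all but finitely many $n$. Thus finitely many balls of radius $(3C+1)\varepsilon$ cover $(u_n)$. As $\varepsilon$ is arbitrarily small, the sequence is totally bounded in the complete space $L^\infty(\Omega)$. ∎

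The second main result now follows by the standard argument of Γ-convergence [2].

*Proof of Theorem 1.2.* Let $\mu:=\inf\sigma_\eta\mathcal E_{\mathrm{cons}}$. This is finite, since $\mathcal E_{\mathrm{cons}}(g)\le\operatorname{Lip}(g)$ by Lemma 2.2(i). For any $v\in L^\infty(\Omega)$, the recovery sequence $(v_n)$ from Lemma 3.3 gives
$$
\limsup_nE_{n,\mathrm{cons}}(u_n)=\limsup_n\big(\inf E_{n,\mathrm{cons}}\big)\le\limsup_nE_{n,\mathrm{cons}}(v_n)\le\sigma_\eta\mathcal E_{\mathrm{cons}}(v).
$$
So $\limsup_nE_{n,\mathrm{cons}}(u_n)\le\mu$, and $(u_n)$ is relatively compact by Lemma 4.1.

Suppose $u_{n_k}\to u$. The assumptions (2) pass to subsequences, so Lemma 3.2 yields
$$
\mu\le\sigma_\eta\mathcal E_{\mathrm{cons}}(u)\le\liminf_kE_{n_k,\mathrm{cons}}(u_{n_k})\le\limsup_kE_{n_k,\mathrm{cons}}(u_{n_k})\le\mu .
$$
Hence $u$ is a minimizer and the energies tend to $\mu$ along this subsequence. Every subsequence of $(u_n)$ has a convergent subsequence, so $E_{n,\mathrm{cons}}(u_n)\to\mu$. ∎

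**Remark 4.2 (Connectedness and labels).** In [11], connectedness is implicit in the word "domain", and $\mathcal O\ne\emptyset$ is implicit in the use of the Hausdorff distance. Neither can simply be dropped from Theorem 1.2, because one may add arbitrary constants on a component without labels. The proof of Theorem 1.1 needs neither: one applies (5) only to points in the same component, and takes $\mathbf w_n=0$ if there are no labels.

**Remark 4.3 (More general kernels).** Assumption (K1) was used only to find one $t>0$ with $\eta(t)>0$. Assumption (K3) was used only for $\sigma_\eta<\infty$ and in (6), and it can be weakened to $t\eta(t)\to0$ as $t\to\infty$. Indeed, $\sigma_\eta$ is then still finite. For small fixed $\delta>0$, treating the pairs with $|x-y|<\delta$ and $|x-y|\ge\delta$ separately gives
$$
E_n(u|_{\Omega_n})\le\max\Big\{\kappa(\delta)\,\sigma_\eta L,\ 2\|u\|_{L^\infty}\frac{\eta(\delta/s_n)}{s_n}\Big\}.
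$$
Letting $n\to\infty$ and then $\delta\to0$ shows $\limsup_nE_n(u|_{\Omega_n})\le\sigma_\eta L$. The rest of the proof of Lemma 3.3 works with $\delta_n=s_n$. Both theorems thus also hold for untruncated Gaussian weights.

## 5 Conclusion and Future Work

We derived the continuum limit of Roith and Bungert from two elementary inequalities. The chain estimate (5) gives the lower bound and compactness, and the restriction estimate (6) gives the upper bound. Their proof of the convergence of ground states [11, Sec. 5.2] rests on Γ-convergence and compactness, so it can be based on Theorem 1.1 and Lemma 4.1.

The chain estimate loses the factor $t/(t-2r_n/s_n)$, and is therefore asymptotically sharp only when $r_n=o(s_n)$. When $r_n$ and $s_n$ are comparable, identifying a Γ-limit requires finer information on shortest paths in the graph, which this argument does not provide.

## References

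Section and lemma numbers of [4, 9, 11] refer to the arXiv versions.

[1] M. Bernstein, V. de Silva, J. C. Langford, J. B. Tenenbaum. *Graph approximations to geodesics on embedded manifolds.* Technical report, Stanford University, 2000.

[2] A. Braides. *Γ-Convergence for Beginners.* Oxford University Press, 2002.

[3] H. Brezis. *Functional Analysis, Sobolev Spaces and Partial Differential Equations.* Springer, 2011.

[4] L. Bungert, J. Calder, T. Roith. Uniform convergence rates for Lipschitz learning on graphs. *IMA J. Numer. Anal.* 43 (2023). arXiv:2111.12370.

[5] J. Calder. Consistency of Lipschitz learning with infinite unlabeled data and finite labeled data. *SIAM J. Math. Data Sci.* 1 (2019), 780–812.

[6] A. El Alaoui, X. Cheng, A. Ramdas, M. J. Wainwright, M. I. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. *Conference on Learning Theory*, 2016.

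[7] N. García Trillos, D. Slepčev. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.* 220 (2016), 193–241.

[8] R. Kyng, A. Rao, S. Sachdeva, D. A. Spielman. Algorithms for Lipschitz learning on graphs. *Conference on Learning Theory*, 2015.

[9] E. Le Gruyer. On absolutely minimizing Lipschitz extensions and PDE $\Delta_\infty(u)=0$. *NoDEA* 14 (2007), 29–55. arXiv:math/0403158.

[10] T. Roith. *Consistency, Robustness and Sparsity for Learning Algorithms.* Dissertation, Friedrich-Alexander-Universität Erlangen-Nürnberg, 2024.

[11] T. Roith, L. Bungert. Continuum limit of Lipschitz learning on graphs. *Found. Comput. Math.* 23 (2023), 393–431. arXiv:2012.03772.

[12] D. Slepčev, M. Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. *SIAM J. Math. Anal.* 51 (2019), 2085–2120.
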